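\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\SC}{\mathsf{SC}}
\newcommand{\SCb}{\overline{\mathsf{SC}}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\me}{\textsc{MedianElimination}}

\title{Best Arm Retention at Every Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Best Arm Retention (BAR), a learner samples $n$ stochastic arms and keeps $m$ of them, one of which should be nearly optimal. Chen, He and Zhang found the order of the $(\eps,\delta)$-PAC sample complexity when $\delta$ is a constant factor below $\frac{n-m}{n}$, the failure probability of a random guess. We remove this restriction and sharpen the bound. Below, $\fd$ is the Bernoulli KL divergence.
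\begin{itemize}
\item For every $\delta<\frac{n-m}{n}$ and $\eps\le\frac14$, the sample complexity is $\Theta\big(\frac{n}{\eps^2}\fd(\frac mn,1-\delta)+\frac{n-m-n\delta}{\eps}\big)$ with universal constants. Close to the guessing threshold, it equals the second term exactly.
\item We find the leading constant. For small $\eps$ and many arms, under explicit growth conditions, the sample complexity is $(1+o(1))\frac{n}{2\eps^2}\fd(\frac mn,1-\delta)$.
\item We determine the regret complexity of the expected-gap variant, $r$-BAR, for every $r$. The answer disproves the conjecture of Chen, He and Zhang.
\end{itemize}
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

In a stochastic multi-armed bandit (MAB)~\cite{Rob52}, a player repeatedly pulls one of $n$ arms and sees a reward from that arm's unknown distribution. \emph{Best Arm Identification} (BAI) asks how many pulls are needed to find the arm of largest mean. A streaming algorithm with room for $m$ arms has a more modest need: a good arm should be somewhere in its memory~\cite{AW22,HYZ24}. This is the problem of \emph{Best Arm Retention} (BAR).

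Call an arm $\eps$-optimal if its mean falls short of the largest mean by less than $\eps$. An $(\eps,\delta)$-BAR algorithm outputs $m$ arms which, on every instance, include an $\eps$-optimal arm with probability at least $1-\delta$. Put
\[
k=n-m,\qquad s=\min\{m,k\},\qquad g=k-n\delta .
\]
A random guess succeeds with probability at least $m/n$, while the requirement is $(m+g)/n$. So the problem is nontrivial for $0<g<k$, and we call $g$ the \emph{advantage}. Let $\SC$ be the optimal worst-case expected number of pulls. Let $\SCb\ge\SC$ be the optimal budget for algorithms that may never exceed their budget.

The main theorem of Chen, He and Zhang~\cite[Theorem 1]{CHZ25} states that
\begin{equation}\label{eq:chz}
\SC=\Theta\Big(\frac{k}{\eps^2}\log\frac{k}{n\delta}\Big)
\qquad\text{if $\eps\le\tfrac18$ and $g\ge\beta k$ for a constant $\beta>0$.}
\end{equation}
Our first result covers every advantage. It is stated in terms of
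\begin{equation}\label{eq:D}
D=D(m,k,g)=n\,\fd\Big(\frac mn,1-\delta\Big)=k\log\frac{k}{k-g}-m\log\frac{m+g}{m}.
\end{equation}

\begin{theorem}\label{thm:all}
For all $1\le m<n$, $0<\eps\le\frac14$ and $0<\delta<\frac{n-m}{n}$,
\[
\SC=\Theta\Big(\frac{D}{\eps^2}+\frac g\eps\Big)
\qquad\text{and}\qquad \SCb=\Theta(\lceil\SC\rceil),
\]
with universal constants. If $g\le\eps s$, then $\SC=g/\eps$ and $\SCb=\lceil g/\eps\rceil$ exactly.
\end{theorem}

Written out, the theorem has four regimes.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|cccc}
advantage & $g\le\eps s$ & $\eps s\le g\le s/2$ & $s/2\le g\le k/2$ & $k/2\le g<k$\\ \hline
$\SC$ & $g/\eps$ & $\Theta\big(\frac{g^2}{s\eps^2}\big)$ & $\Theta\big(\frac{g}{\eps^2}\big)$ & $\Theta\big(\frac{k}{\eps^2}\log\frac{k}{n\delta}\big)$
\end{tabular}
\end{center}
The formula in \eqref{eq:chz} extends to the last two regimes. In the first two it is too large by a factor of order $\min\{s/g,1/\eps\}$. For example, \cite{CHZ25} singles out $m=n-1$, $\delta=\frac1n-\frac1{n^2}$ as a case its method does not settle. For $n\ge1/\eps$ the answer is exactly $\frac1{n\eps}$: an optimal algorithm makes one pull with this probability and none otherwise.

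Our second result gives the leading constant.

\begin{theorem}\label{thm:sharp}
Along any sequence of parameters with
\[
\eps\to0,\qquad n-m\to\infty,\qquad n(1-\delta)\to\infty,\qquad \frac{g}{\eps s}\to\infty,
\]
both $\SC$ and $\SCb$ equal
\[
(1+o(1))\,\frac{n}{2\eps^2}\,\fd\Big(\frac mn,1-\delta\Big).
\]
\end{theorem}

No relation among the four rates is assumed. In the range of \eqref{eq:chz}, the first two conditions imply the other two. For instance, keeping half of the arms with fixed $\delta<\frac12$ costs $(1+o(1))\frac{n}{4\eps^2}\log\frac{1}{4\delta(1-\delta)}$ pulls. By Theorem~\ref{thm:all}, the fourth condition cannot be dropped in general.

Finally, we consider $r$-BAR, where the best retained mean must be less than $r$ below the optimum in expectation. For its regret complexity, \cite{CHZ25} gives the bounds $\Omega\big(\frac{k^2}{nr}\big)$ and $O\big(\frac{k^2}{nr}\sqrt{n/k}\big)$, and conjectures that the former is tight.

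\begin{theorem}\label{thm:regret}
Let $0<r<\frac{n-m}{n}$, $\rho=\frac{nr}{n-m}$ and $T^*=\frac{(n-m)^3}{(nr)^2}$. With universal constants, the sample complexity of $r$-BAR is $\Theta((1-\rho)T^*)$, and its regret complexity is
\[
\Theta\Big((1-\rho)\min\big\{T^*,\sqrt{nT^*}\big\}\Big).
\]
\end{theorem}

For $\rho\le\frac12$, this regret exceeds the conjectured value by a factor of order $\min\{1/\rho,\sqrt{n/k}\}$. The factor is $\sqrt n$ when $m=n-1$ and $r\le n^{-3/2}$, so the conjecture is false. The sample bound $\Theta(T^*)$ for small $\rho$ is due to~\cite{CHZ25}.

\subsection*{Related Work}

For BAI with small $\delta$, the order $\frac n{\eps^2}\log\frac1\delta$ comes from median elimination~\cite{EMM06} and the lower bound of~\cite{MT04}. Hassidim, Kupfer and Singer~\cite{HKS20} gave an algorithm whose cost approaches $\frac n{2\eps^2}\log\frac1\delta$ for large $n$ and $\delta\ge1/n$, with a matching bound for elimination algorithms. Theorem~\ref{thm:sharp} agrees with their constant at $m=1$, and the last case of its proof follows their screening idea. Its main content is the case $g=O(m)$, where both terms of \eqref{eq:D} matter. Instance-wise bounds for exact identification, such as the recent resolution of the gap-entropy conjecture~\cite{AKL26}, address a different question.

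Selecting a subset of fixed size is a classical topic in statistics~\cite{DS68}. For streaming bandits it was studied as arm trapping in~\cite{AW22}, with a version for small success probability in~\cite{AW24}. It was named BAR in~\cite{HYZ24} and applied in~\cite{YZZ25}.

The closest work is~\cite{CHZ25}, and we reuse two of its ideas: restricting to a random subset of arms, and summing KL inequalities by convexity. In particular, a lower bound of order $D/\eps^2$ is implicit in its Section 3.2. What Theorem~\ref{thm:all} adds are the matching algorithms for small advantage, the term $g/\eps$, and the exact value.

The algorithm behind Theorem~\ref{thm:sharp} uses a version of Wald's sequential probability ratio test~\cite{Wal47}. Such tests also underlie the search for a biased coin when the biases are known~\cite{CK14}. Here the means are unknown and arbitrary, so we calibrate the test on a small random sample of arms, as in the selection algorithm of Floyd and Rivest~\cite{FR75}.

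\section{Notation and Preliminaries}

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\fd(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$. The following properties are standard.

\begin{fact}\label{fact:kl}
The function $\fd$ is jointly convex and increases when either argument moves away from the other. It satisfies $\fd(x,y)\ge2(x-y)^2$ and $\fd(x,y)\ge x\log\frac xy-x+y$. For $0\le\Delta\le\frac14$,
\[
\fd\big(\tfrac12,\tfrac12+\Delta\big)=-\tfrac12\log(1-4\Delta^2)\le\frac{2\Delta^2}{1-4\Delta^2}\le3\Delta^2 .
\]
\end{fact}

Let $\psi(x)=x-\log(1+x)=\int_0^x\frac{y}{1+y}\,dy$. Then
\begin{equation}\label{eq:psi}
D=m\,\psi(g/m)+k\,\psi(-g/k).
\end{equation}
The integral shows that
\begin{equation}\label{eq:psibounds}
\psi(x)\ge\frac{x^2}{2(1+|x|)}\ \ (x>-1),\qquad \psi(x)\le x^2\ \ (x\ge-\tfrac12),\qquad \psi(x)\le x\ \ (x\ge0).
\end{equation}

\begin{fact}\label{fact:D}
\begin{enumerate}[(a)]
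\item If $g\le k/2$, then $D=\Theta(\min\{g^2/s,g\})$.
\item If $g\ge k/2$, then $D=\Theta\big(k\log\frac{k}{k-g}\big)$.
\item If $g\le(1-c)k$ and $0<\eta\le c/2$, then $D(m,k,(1+\eta)g)\le(1+\eta)^2(1+2\eta/c)D$.
\end{enumerate}
\end{fact}
\begin{proof}
(a) The two terms of \eqref{eq:psi} have orders $\min\{g^2/m,g\}$ and $g^2/k$.

(b) The upper bound follows from \eqref{eq:D}. For the lower bound, use $\psi(-x)\ge\frac14\log\frac1{1-x}$ on $[\frac12,1)$.

(c) We have $\psi((1+\eta)x)=(1+\eta)^2\int_0^x\frac{y}{1+(1+\eta)y}\,dy$, and $\frac{1+y}{1+(1+\eta)y}\le1+2\eta/c$ for $y\ge c-1$.
\end{proof}

\subsection{Multi-Armed Bandits}

Arm $i$ gives independent rewards in $[0,1]$ with mean $\mu_i$. We fix a best arm $i^*$ and write $\mu^*$ for its mean. Replacing a reward $x$ by a coin of bias $x$ preserves the means, so our algorithms may assume Bernoulli rewards. Algorithms may be randomized and must halt almost surely. We write $T$ for the number of pulls and $T_i$ for the number of pulls of arm $i$. The regret is $\E\sum_i(\mu^*-\mu_i)T_i$.

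\begin{proposition}[\cite{KCG16}, Lemma 1]\label{prop:kcg}
For Bernoulli instances $\mu,\mu'$ and any event $\mathcal E$ determined by the run of an algorithm,
$\sum_i\E_\mu[T_i]\,\fd(\mu_i,\mu_i')\ge\fd(\PP_\mu(\mathcal E),\PP_{\mu'}(\mathcal E))$.
\end{proposition}

\subsection{Best Arm Identification}

BAI is the case $m=1$. We use the following algorithm as a black box.

\begin{proposition}[\cite{EMM06}, Theorem 10]\label{prop:me}
For $\eps,\delta\in(0,1)$, \me$(\eps,\delta)$ on $n$ arms always makes $O\big(\frac n{\eps^2}\log\frac2\delta\big)$ pulls. It returns an $\eps$-optimal arm with probability at least $1-\delta$.
\end{proposition}

\subsection{Best Arm Retention}

Let $S$ be the retained set. For given $\eps$, we describe a PAC problem by the triple $(m,k,g)$. The next lemma extends the subsampling step of~\cite{CHZ25}.

\begin{lemma}\label{lem:pad}
If $1\le m'\le m$ and $g<k'\le k$, then $\SCb(m,k,g)\le\SCb(m',k',g)$.
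\end{lemma}
\begin{proof}
Partition the arms uniformly at random into sets of sizes $m-m'$, $k-k'$ and $n'=m'+k'$. Keep the first set, drop the second, and solve the smaller problem on the third. Conditioning on the location of $i^*$, the failure probability is at most $\frac{k-k'}{n}+\frac{n'}{n}\cdot\frac{k'-g}{n'}=\delta$.
\end{proof}

An $r$-BAR algorithm satisfies $\E[\mu^*-\max_{i\in S}\mu_i]<r$ on every instance. The sample and regret complexities of $r$-BAR are the infima, over such algorithms, of the worst-case $\E[T]$ and the worst-case regret.

\begin{proposition}[\cite{CHZ25}, Sections 4.1 and 4.2]\label{prop:chz}
For $0<r<k/n$ and $T^*=k^3/(nr)^2$, there is an $r$-BAR algorithm with $O(T^*)$ pulls, and one with regret $O(\sqrt{nT^*})$.
\end{proposition}

\section{$(\eps,\delta)$-PAC Algorithms for Every $\delta$}

This section proves Theorem~\ref{thm:all}. We give the algorithms first and the matching lower bounds afterwards.

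\subsection{Upper Bounds}

\subsubsection{Scanning the Arms}

A \emph{test} pulls a single arm a bounded number of times and answers ``keep'' or ``drop''. It is \emph{monotone} if its probability $\pi(\mu)$ of keeping an arm of mean $\mu$ is nondecreasing in $\mu$. Tests with a constant answer are monotone.

\begin{algorithm}[ht]
\caption{A scan}\label{alg:scan}
\begin{algorithmic}[1]
\State Put the arms in uniformly random order.
\While{fewer than $m$ arms are kept and fewer than $k$ are dropped}
\State Choose a monotone test, using only the rewards and answers at earlier positions.
\State Apply it to the next arm and follow its answer.
\EndWhile
\State If $m$ arms are kept, drop the remaining arms. Otherwise keep them.
\end{algorithmic}
\end{algorithm}

We analyze a scan through its \emph{reduced run}: the same loop, with the same quotas $m$ and $k$, applied to the $n-1$ arms other than $i^*$ in random order. Let $\mu_{(j)}$ be the mean at position $j$ of this run, and $\pi_j$ the keep probability function of its $j$-th test. The loop ends after $\sigma$ tests, where $s\le\sigma\le n-1$.

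\begin{lemma}\label{lem:scan}
Every scan has the following properties.
\begin{enumerate}[(a)]
\item $\displaystyle\PP(i^*\in S)=\frac mn+\frac1n\,\E\sum_{j=1}^{\sigma}\big(\pi_j(\mu^*)-\pi_j(\mu_{(j)})\big)$, and every summand is nonnegative.
\item If $A$ consists of $h$ arms with the largest means, then $\PP(A\cap S=\emptyset)\le\binom kh\big/\binom nh\le(k/n)^h$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Obtain the real order by inserting $i^*$ at an independent uniform position $J\in[n]$. The two runs then agree before position $J$. Given $J=j\le\sigma$ and the earlier history, $i^*$ is kept with probability $\pi_j(\mu^*)$. If $J>\sigma$, it is kept exactly when the reduced run ends with $k$ drops.

Let $Y$ be the number of ``keep'' answers in the reduced run. If that run ends with $k$ drops, there are $n-\sigma=m-Y$ positions after $\sigma$. Otherwise $m-Y=0$. Hence
\[
n\,\PP(i^*\in S)=\E\sum_{j\le\sigma}\pi_j(\mu^*)+m-\E[Y].
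\]
The event $\{\sigma\ge j\}$ is decided before the $j$-th test, so $\E[Y]=\E\sum_{j\le\sigma}\pi_j(\mu_{(j)})$. The summands are nonnegative by monotonicity.

(b) Suppose that $n'$ arms are untreated, $h'$ of them lie in $A$, and $k'$ drops remain. We show by induction on $n'$ that these $h'$ arms are all dropped with conditional probability at most $\binom{k'}{h'}/\binom{n'}{h'}$. This is immediate unless $1\le h'\le k'<n'$.

By monotonicity, there is an $x$ such that the next test keeps each arm of $A$ with probability at least $x$, and each other arm with probability at most $x$. Replacing all these probabilities by $x$ can only increase the bound supplied by the induction hypothesis. The probability in question is therefore at most
\[
\frac{h'}{n'}\cdot\frac{(1-x)\binom{k'-1}{h'-1}}{\binom{n'-1}{h'-1}}
+\frac{n'-h'}{n'}\cdot\frac{x\binom{k'}{h'}+(1-x)\binom{k'-1}{h'}}{\binom{n'-1}{h'}}
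=\frac{\binom{k'}{h'}}{\binom{n'}{h'}},
\]
where the equality is Pascal's rule.
\end{proof}

\subsubsection{Warm-up: One Pull per Arm}

\begin{theorem}[Part of Theorem~\ref{thm:all}]\label{thm:linear}
If $g\le\eps s$, then $\SC\le g/\eps$ and $\SCb\le\lceil g/\eps\rceil$.
\end{theorem}
\begin{proof}
Draw $t\in\{\lfloor g/\eps\rfloor,\lceil g/\eps\rceil\}$ with $\E[t]=g/\eps$. Note that $t\le s\le\sigma$. Run the scan whose first $t$ tests pull the arm once and keep it if the reward is $1$. All later tests answer ``drop'' without pulling.

If $i^*$ is the only $\eps$-optimal arm, each of the first $t$ summands in Lemma~\ref{lem:scan}(a) is at least $\eps$. Thus $\PP(i^*\in S)\ge(m+g)/n$. Otherwise, Lemma~\ref{lem:scan}(b) with $h=2$ bounds the failure probability by
\[
\frac{k(k-1)}{n(n-1)}=\frac kn-\frac{km}{n(n-1)}\le\frac{k-s/2}{n}\le\delta. \qedhere
\]
\end{proof}

\subsubsection{Larger Advantages}

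\begin{theorem}[Part of Theorem~\ref{thm:all}]\label{thm:quadratic}
If $g>\eps s$, then $\SCb=O(D/\eps^2)$.
\end{theorem}
\begin{proof}
\emph{Suppose that $g\le s/12$.} By Lemma~\ref{lem:pad}, it suffices to keep $s$ out of $2s$ arms with success probability $\frac12+\frac g{2s}$. Let $t=\lceil(6g/(s\eps))^2\rceil$, so that $t\le\eps^{-2}$. Let $f(x)$ be $x/(3\sqrt t)$ clipped to $[-1,1]$. Pair up the arms and pull each one $t$ times. In a pair with total rewards $X$ and $Y$, keep the first arm with probability $\frac12(1+f(X-Y))$, and otherwise the second.

Write $w(x,y)=\E f(X-Y)$ when the two means are $x$ and $y$. Then $w(y,y)=0$ and
\[
\partial_xw(x,y)=t\,\E[f(Z+1)-f(Z)]\ge0,
\]
where $Z$ is the difference of independent $\mathrm{Bin}(t-1,x)$ and $\mathrm{Bin}(t,y)$ variables. For $y\le x\le y+\eps$, we have $|\E Z|\le\max\{t\eps,1\}\le\sqrt t$ and $\mathrm{Var}(Z)\le t/2$. Chebyshev's inequality gives $\PP(|Z|\le2\sqrt t)\ge\frac12$, so $\partial_xw\ge\sqrt t/6$.

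It follows that a unique $\eps$-optimal arm is kept with probability at least $\frac12+\frac{\eps\sqrt t}{12}\ge\frac12+\frac g{2s}$. Suppose instead that the two best arms are both $\eps$-optimal. If they are paired together, one of them is kept. If not, they are kept independently, each with probability at least $\frac12$. So we succeed with probability at least $\frac34$. The cost is $2st=O(g^2/(s\eps^2))$, which is $O(D/\eps^2)$ by Fact~\ref{fact:D}(a).

\emph{Suppose that $g>s/12$.} Apply Lemma~\ref{lem:pad} with $m'=1$ and $k'=\min\{k,\lceil2g\rceil\}$, and run \me$(\eps,\delta')$ with $\delta'=\frac{k'-g}{k'+1}$. If $g\le k/2$, then $\delta'\ge\frac14$ and $k'=O(g)$, so the cost is $O(g/\eps^2)$. If $g>k/2$, the cost is $O\big(\frac k{\eps^2}\log\frac k{k-g}\big)$. Both are $O(D/\eps^2)$ by Fact~\ref{fact:D}.
\end{proof}

\subsection{Lower Bounds}\label{sec:lb}

Fix $0<\Delta\le\frac14$. Let $\HH_0$ be the Bernoulli instance with all means $\frac12$. For $j\in[n]$, obtain $\HH_j$ by raising the mean of arm $j$ to $\frac12+\Delta$. Subscripts on $\PP$ and $\E$ refer to these instances.

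\begin{lemma}\label{lem:lb}
Let $\mathcal E_1,\dots,\mathcal E_n$ be events determined by the run of an algorithm. Put $x=\frac1n\sum_j\PP_0(\mathcal E_j)$ and $y=\frac1n\sum_j\PP_j(\mathcal E_j)$. Then
\[
\text{(a)}\ \ \fd\big(\tfrac12,\tfrac12+\Delta\big)\,\E_0[T]\ge n\,\fd(x,y),
\qquad\qquad
\text{(b)}\ \ \Delta\,\E_0[T]\ge n\,|x-y| .
\]
\end{lemma}
\begin{proof}
For (a), apply Proposition~\ref{prop:kcg} to $\HH_0$, $\HH_j$ and $\mathcal E_j$, sum over $j$, and use joint convexity.

For (b), generate the $i$-th reward of arm $j$ by comparing its mean with an independent uniform variable $U_{j,i}$. Use the same variables and the same internal randomness on all instances. The runs on $\HH_0$ and $\HH_j$ coincide unless the first one reads some $U_{j,i}\in(\frac12,\frac12+\Delta]$. The event $\{T_j\ge i\}$ is independent of $U_{j,i}$, so this has probability at most $\sum_i\Delta\,\PP_0(T_j\ge i)=\Delta\,\E_0[T_j]$. Summing over $j$ proves (b).
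\end{proof}

For an $(\eps,\delta)$-BAR algorithm, take $\Delta=\eps$ and $\mathcal E_j=\{j\in S\}$. Then $x=m/n$. Since $j$ is the only $\eps$-optimal arm of $\HH_j$, we have $y\ge1-\delta$. With Fact~\ref{fact:kl}, this gives
\begin{equation}\label{eq:lb}
\SC\ \ge\ \max\Big\{(1-4\eps^2)\frac{D}{2\eps^2},\ \frac g\eps\Big\}.
\end{equation}
Together with Theorems~\ref{thm:linear} and~\ref{thm:quadratic} and the integrality of $\SCb$, this proves Theorem~\ref{thm:all}.

\section{The Leading Constant for $(\eps,\delta)$-BAR}

By \eqref{eq:lb}, Theorem~\ref{thm:sharp} follows once we show that
\begin{equation}\label{eq:goal}
\SCb\le(1+o(1))\frac{D}{2\eps^2}.
\end{equation}
Write $\gamma=g/n$ and $\lambda=\gamma/\eps$. We first treat \emph{balanced} sequences, those for which
\begin{equation}\label{eq:balanced}
n\to\infty,\qquad m/n\to p\in(0,1),\qquad \gamma\to\gamma_0\in[0,1-p),\qquad\lambda\to\infty .
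\end{equation}
Section~\ref{sec:general} reduces every other case to this one.

The algorithm is a scan that tunes a sequential test to keep a fraction $p$ of the arms. Two points need care. First, the tuned test must cost no more on an arbitrary instance than on identical arms. This will follow from a concavity property. Second, $\gamma$ may be far smaller than the tuning error. Lemma~\ref{lem:scan}(a) handles this, because it supplies the baseline $m/n$ exactly.

\subsection{A Sequential Test for One Arm}

Assume \eqref{eq:balanced} and put
\[
a=\frac1{\gamma_0}\log\frac{p+\gamma_0}{p},\qquad b=\frac1{\gamma_0}\log\frac{1-p}{1-p-\gamma_0},\qquad z_0=-\frac{\gamma_0}2,
\]
with $a=1/p$ and $b=1/(1-p)$ when $\gamma_0=0$. Let $(Z_t)$ be a Brownian motion with drift $z$ and unit variance, started at $0$, and let $\theta$ be its exit time from $(-b,a)$. The classical exit formulas are
\[
P(z):=\PP(Z_\theta=a)=\frac{1-e^{-2bz}}{1-e^{-2(a+b)z}},\qquad
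\tau(z):=\E[\theta]=\frac{(a+b)P(z)-b}{z}.
\]
Both functions are analytic on $\mathbb R$. The identity $\frac{P(z)}{1-P(z)}=\int_0^be^{2zy}dy\big/\int_0^ae^{-2zy}dy$ shows that $P$ is a Lipschitz, strictly increasing bijection onto $(0,1)$. Our choice of $a$ and $b$ gives
\begin{equation}\label{eq:ident}
P(z_0)=p,\qquad\int_0^1P'(z_0+\gamma_0y)\,dy=1,\qquad \frac{D}{2\eps^2}=(1+o(1))\frac{n\lambda^2\tau(z_0)}{4}.
\end{equation}
Indeed, for $\gamma_0>0$, substitution yields $P(z_0)=p$, $P(z_0+\gamma_0)=p+\gamma_0$ and $\tau(z_0)=2\fd(p,p+\gamma_0)/\gamma_0^2$. For $\gamma_0=0$, we have $P(0)=\frac b{a+b}=p$, $P'(0)=\frac{ab}{a+b}=1$ and $\tau(0)=ab=\frac1{p(1-p)}$, while $D\sim\frac{n\gamma^2}{2p(1-p)}$.

\begin{lemma}\label{lem:concave}
The function $\phi=\tau\circ P^{-1}$ is concave on $(0,1)$.
\end{lemma}
\begin{proof}
As $z\to\pm\infty$, $\tau(z)$ has order $1/|z|$, while $P(z)$ approaches its limit exponentially fast. So $\phi$ extends continuously by $\phi(0)=\phi(1)=0$, and both $\phi(x)/x$ and $\phi(1-x)/x$ tend to infinity as $x\downarrow0$.

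Suppose $\phi$ is not concave. Then its least concave majorant is affine on some interval and meets $\phi$ at both ends of it. This gives an affine function $\ell\ge\phi$ on $[0,1]$ that touches $\phi$ at two distinct points. By the limits above, neither point is $0$ or $1$. Hence the nonnegative analytic function $\ell(P(z))-\tau(z)$ has two zeros, each of multiplicity at least two. It follows that
\[
F(z)=z\big(1-e^{-2(a+b)z}\big)\big(\ell(P(z))-\tau(z)\big)
\]
has at least six real zeros, counted with multiplicity.

On the other hand, $F(z)=\ell_0(z)+\ell_1(z)e^{-2bz}+\ell_2(z)e^{-2(a+b)z}$ with affine $\ell_0,\ell_1,\ell_2$, and $F\not\equiv0$ because $\phi\ne\ell$. Such a function has at most five real zeros. Indeed, dividing by one exponential and differentiating twice removes one term and, by Rolle's theorem, at most two zeros. A single nonzero term has at most one zero. This is a contradiction.
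\end{proof}

Fix $\eta\in(0,\frac14)$, and let
\[
I=[\eta/2,\,1-\eta/2],\qquad K=\lceil n^{1/3}\rceil,\qquad L=\lceil K\lambda^2\rceil .
\]
For $v\in I$, the test $\TT_v$ observes rewards $X_1,X_2,\dots$ and tracks
\[
W_t=\frac{1}{\lambda v(1-v)}\sum_{i=1}^t(X_i-v).
\]
It stops when $W_t\notin(-b,a)$ or $t=L$, and keeps the arm if $W_t\ge a$ at that time. Raising a reward cannot turn ``keep'' into ``drop'', so $\TT_v$ is monotone. On an arm of mean $\mu$, let $q_v(\mu)$ be its keep probability and $c_v(\mu)$ its expected number of pulls. Note that $q_v$ is a polynomial.

\begin{lemma}\label{lem:diffusion}
Write $z=\lambda(\mu-v)$. Uniformly over $\mu\in[0,1]$ and $v\in I$,
\[
q_v(\mu)=P(z)+o(1),\qquad c_v(\mu)\le\frac{\lambda^2}{4}\big(\tau(z)+o(1)\big).
\]
Moreover, $q_v'(\mu)=\lambda\,(P'(z)+o(1))$ uniformly when $z$ is restricted to a bounded set.
\end{lemma}
\begin{proof}
By compactness, it suffices to check the claims along any subsequence of pairs $(\mu,v)$ on which $z\to z_*\in[-\infty,\infty]$. Let $U=\lambda^2v(1-v)\le\lambda^2/4$, so that $U\to\infty$ and $L/U\to\infty$. The steps of $W$ are i.i.d. They have size $O(1/\lambda)$, mean $z/U$ and variance $\frac{\mu(1-\mu)}{v(1-v)}\cdot\frac1U$. Let $N$ be the exit time from $(-b,a)$ without truncation.

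\emph{Suppose $z_*$ is finite.} Then $\mu-v\to0$. By the functional central limit theorem, $(W_{\lfloor Ut\rfloor})_{t\ge0}$ converges in law to $(Z_t)$ with drift $z_*$. The exit time and exit position are almost surely continuous functionals of a Brownian path. Thus $(N/U,W_N)$ converges in law to $(\theta,Z_\theta)$.

Each block of $\lceil U\rceil$ steps has sum greater than $a+b$ with probability bounded away from zero. So $N/U$ has a uniformly exponential tail, and the truncation at $L$ is negligible. It follows that $q_v(\mu)\to P(z_*)$ and $c_v(\mu)/U\to\tau(z_*)$.

Differentiating the probability of each reward sequence that leads to ``keep'' gives
\[
q_v'(\mu)=\frac{\E\big[\mathbf 1_{\text{keep}}\sum_{i\le N}(X_i-\mu)\big]}{\mu(1-\mu)}
=\lambda\,\frac{v(1-v)}{\mu(1-\mu)}\;\E\Big[\mathbf 1_{\text{keep}}\Big(W_N-\frac{zN}U\Big)\Big].
\]
By uniform integrability, the last expectation tends to $\E[\mathbf 1_{Z_\theta=a}(Z_\theta-z_*\theta)]$. This equals $P'(z_*)$, as one sees by differentiating at $y=0$ the Girsanov identity
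\[
P(z_*+y)=\E\big[\mathbf 1_{Z_\theta=a}\exp\big(y(Z_\theta-z_*\theta)-y^2\theta/2\big)\big].
\]

\emph{Suppose $z_*=\pm\infty$.} Wald's first identity gives $|z|\,\E[N]/U=|\E W_N|=O(1)$. Hence $\E[N]/U\to0$, which proves the bound on $c_v$ and shows that $\PP(N>L)\to0$. Wald's second identity gives $\E[(W_N-zN/U)^2]=O(\E[N]/U)\to0$. An exit on the side opposite to the drift forces $|W_N-zN/U|\ge\min\{a,b\}$, so its probability tends to zero. Therefore $q_v(\mu)-P(z)\to0$.
\end{proof}

\subsection{The Balanced Case}

Algorithm~\ref{alg:cal} specifies the tests to be used in Algorithm~\ref{alg:scan}.

\begin{algorithm}[ht]
\caption{Tests of the calibrated scan, with budget $B=(1+\eta)D/(2\eps^2)$}\label{alg:cal}
\begin{algorithmic}[1]
\State Pull each of the first $K$ arms $L$ times and keep it.
\State Let $\hat\mu_1,\dots,\hat\mu_K$ be their empirical means, clipped to $[\eta,1-\eta]$.
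\State Let $v$ be the unique solution of $\frac1K\sum_{i\le K}P(\lambda(\hat\mu_i-v))=p$.
\State At each later position, use $\TT_v$ if at most $B-L$ pulls have been made. Otherwise drop the arm without pulling it.
\end{algorithmic}
\end{algorithm}

The solution $v$ lies within $|z_0|/\lambda$ of $[\eta,1-\eta]$. Also $K=o(s)$, and $(K+1)L=o(B)$ by \eqref{eq:ident}. So, far enough along the sequence, $v\in I$, the scan is well defined, and it never makes more than $B$ pulls.

\begin{lemma}\label{lem:core}
Assume \eqref{eq:balanced}. Uniformly over instances with all means in $[\eta,1-\eta]$, the calibrated scan retains an $\eps$-optimal arm with probability at least $\frac mn+(1-o(1))\gamma$.
\end{lemma}
\begin{proof}
Since $k/n\to1-p<1$ and $\delta\to1-p-\gamma_0>0$, there is a constant $h$ such that eventually $(k/n)^h\le\delta$. Lemma~\ref{lem:scan}(b) settles all instances with at least $h$ $\eps$-optimal arms. Take any sequence of instances with fewer than $h$ such arms, and consider the reduced run.

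Fix $\zeta\in(0,\frac12)$. We claim that for any sequence of positions $j$ with $\zeta n\le j\le(1-\zeta)n$,
\begin{equation}\label{eq:claim}
\E\big[\mathbf 1_{\sigma\ge j}\big(\pi_j(\mu^*)-\pi_j(\mu_{(j)})\big)\big]\ge(1-o(1))\gamma .
\end{equation}
As the sequence is arbitrary, the bound is then uniform in $j$. All other summands in Lemma~\ref{lem:scan}(a) are nonnegative, so $\PP(i^*\in S)\ge\frac mn+(1-2\zeta-o(1))\gamma$. Letting $\zeta\to0$ proves the lemma.

We prove \eqref{eq:claim} in three steps, writing $\op(1)$ for a quantity that tends to zero in probability. Split the positions into the blocks $\{1,\dots,K\}$, $\{K+1,\dots,j-1\}$ and $\{j,\dots,n-1\}$.

\emph{Step 1: on each block, the average of $q_v(\mu_{(i)})$ is $p+\op(1)$.}
For $i\le K$, we have $\E[\lambda|\hat\mu_i-\mu_{(i)}|]\le\lambda/(2\sqrt L)\to0$. Since $P$ is Lipschitz, the definition of $v$ and Lemma~\ref{lem:diffusion} give the assertion for the first block.

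The arms of each block form a uniformly random subset whose size tends to infinity. So the empirical distribution function of their means is within $\op(1)$, in supremum norm, of that of all $n-1$ means. (As in the Glivenko--Cantelli theorem, apply Chebyshev's inequality to the values and left limits at finitely many quantiles.) If two distribution functions are within $\xi$ of each other, then the two integrals of any monotone $[0,1]$-valued function differ by at most $\xi$. This holds for all such functions at once, so it applies to the random function $q_v$. The assertion follows for the other two blocks.

\emph{Step 2: with probability $1-o(1)$, we have $\sigma\ge j$ and the $j$-th test is $\TT_v$.}
Imagine applying $\TT_v$ to the whole second block, ignoring the quotas and the budget. Conditionally on the order and on the rewards of the first block, these tests are independent. By Step 1 and Chebyshev's inequality, the first two blocks yield $pj+\op(n)$ keeps and $(1-p)j+\op(n)$ drops. Since $j\le(1-\zeta)n$, neither quota is reached, with probability $1-o(1)$.

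Let $z_i=\lambda(\mu_{(i)}-v)$. The average of $P(z_i)$ over the second block is $p+\op(1)$. By Lemma~\ref{lem:diffusion}, Lemma~\ref{lem:concave} and Jensen's inequality, the conditional expected number of pulls in this block is at most
\[
\frac{\lambda^2}{4}\sum_{K<i<j}\big(\phi(P(z_i))+o(1)\big)
\le\frac{n\lambda^2}{4}\big(\phi(p)+\op(1)\big)
=\frac{1+\op(1)}{1+\eta}\,B ,
\]
where the last step uses \eqref{eq:ident}. The conditional standard deviation is at most $\sqrt n\,L=o(B)$. Hence the first two blocks use at most $B-L$ pulls with probability $1-o(1)$. When neither the quotas nor the budget intervene, the imagined run is the actual reduced run. This proves the step.

\emph{Step 3: the gain at position $j$.}
Condition on the history before position $j$, including which arms occupy the earlier positions. The $j$-th arm is then uniform among the $n-j\ge\zeta n$ arms of the third block. All but at most $h$ of them have mean at most $\mu^*-\eps$. Let $x$ be the average of $q_v$ over the arms with this property. By Step 1, $x=p+\op(1)$.

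By continuity, $x=q_v(u)$ for some $u\in[0,\mu^*-\eps]$. Put $z=\lambda(u-v)$. Lemma~\ref{lem:diffusion} gives $P(z)=p+\op(1)$, so $z=z_0+\op(1)$. Using the derivative estimate, $\lambda\eps=\gamma$ and \eqref{eq:ident}, we get
\[
q_v(\mu^*)-x\ \ge\ q_v(u+\eps)-q_v(u)
=\gamma\Big(\int_0^1P'(z+\gamma y)\,dy+\op(1)\Big)=(1+\op(1))\gamma .
\]
With Step 2, the conditional expectation of the random variable in \eqref{eq:claim} is thus at least $(1-\op(1))\gamma$. It is also always nonnegative. Taking expectations proves \eqref{eq:claim}.
\end{proof}

\begin{theorem}[Part of Theorem~\ref{thm:sharp}]\label{thm:balanced}
The bound \eqref{eq:goal} holds along every balanced sequence.
\end{theorem}
\begin{proof}
Flip each reward independently with probability $\eta$. A mean $\mu$ becomes $\eta+(1-2\eta)\mu\in[\eta,1-\eta]$. Run the calibrated scan designed for accuracy $(1-2\eta)\eps$ and advantage $(1+\eta)g$. For small $\eta$, these parameters are again balanced.

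By Lemma~\ref{lem:core}, we retain an arm that is $\eps$-optimal in the original instance with probability at least $\frac mn+(1-o(1))(1+\eta)\gamma$. Eventually this is at least $1-\delta$. By Fact~\ref{fact:D}(c), the budget is $(1+O(\eta))D/(2\eps^2)$. Now let $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:general}

It suffices to show that every subsequence has a further subsequence on which \eqref{eq:goal} holds. We may therefore assume that $g/k$, $g/m$ and $m/k$ converge in $[0,\infty]$. Recall that $m+g=n(1-\delta)\to\infty$. Constants below may depend on the sequence, but not on $R$ or $\eta$.

\paragraph{Case 1: $\lim g/k<1$ and $\lim g/m<\infty$.}
Here $s\to\infty$, and $g\le Cs$ for a constant $C\ge1$. Fix an integer $R\ge2C$, and let $m'=\min\{m,Rs\}$ and $k'=\min\{k,Rs\}$. Then
\[
\frac1R\le\frac{m'}{k'}\le R,\qquad \frac g{k'}\le\max\Big\{\frac gk,\frac12\Big\},\qquad \frac{g}{(m'+k')\eps}\ge\frac{g}{(R+1)s\eps}\to\infty .
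\]
So the sequence $(m',k',g)$ is balanced. At most one of $m,k$ has changed, and \eqref{eq:psi} and \eqref{eq:psibounds} give
\[
D(m',k',g)\le D+\frac{g^2}{Rs},\qquad D\ge\frac{g^2}{2(1+C)s}.
\]
Lemma~\ref{lem:pad} and Theorem~\ref{thm:balanced} yield $\SCb\le(1+O(1/R)+o(1))D/(2\eps^2)$. Let $R\to\infty$.

\medskip
In the two remaining cases, the second term of \eqref{eq:D} is negligible. It is $o(g)$ in Case 2 and at most $k$ in Case 3. Thus
\begin{equation}\label{eq:Dasym}
D\sim k\log\frac k{k-g}\ \ge\ g .
\end{equation}

\paragraph{Case 2: $\lim g/k<1$ and $g/m\to\infty$.}
Fix a small $\eta>0$ and put
\[
m_1=\lceil\eta^4g\rceil,\qquad k_1=n-m_1,\qquad g_1=(1+2\eta)g,\qquad\eps_1=(1-\eta)\eps .
\]
Eventually $k_1\le k$ and $g_1/k_1\le(1+O(\eta))g/k$, which is bounded away from $1$. Also $m_1,k_1\to\infty$ and $g_1/m_1$ has a finite positive limit. Since $\eps\to0$, we have $g_1/(\eps_1m_1)\to\infty$.

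So Case 1 applies to these parameters. It retains $m_1$ arms that include an $\eps_1$-optimal arm with probability at least $g_1/n$. By \eqref{eq:D} and \eqref{eq:Dasym}, its budget is at most
\[
\frac{1+o(1)}{2\eps_1^2}\,k_1\log\frac{k_1}{k_1-g_1}\le(1+O(\eta)+o(1))\frac D{2\eps^2}.
\]
Run \me$(\eta\eps,\eta)$ on these $m_1$ arms, at cost $O(\eta^2\log(2/\eta)\,g/\eps^2)=O(\eta D/\eps^2)$. Output its winner with any $m-1$ other arms. The winner is $\eps$-optimal with probability at least $(1-\eta)(1+2\eta)g/n$. Since $m=o(g)$, this eventually exceeds $(m+g)/n$. Let $\eta\to0$.

\paragraph{Case 3: $g/k\to1$.}
Here one round of screening suffices, in the spirit of~\cite{HKS20}. By Lemma~\ref{lem:pad}, it is enough to solve BAI on $n'=k+1$ arms with failure probability $\delta'=\frac{k-g}{k+1}$. Let $\Lambda=\log(3/\delta')$. Then $\Lambda\to\infty$, and $n'\Lambda\sim D$ by \eqref{eq:Dasym}.

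Fix a small $\eta>0$. Pull each arm $\big\lceil\Lambda/(2(1-2\eta)^2\eps^2)\big\rceil$ times, and select the $\ell=\lceil\eta^3n'\rceil$ arms of largest empirical mean. Run \me$(\eta\eps,\delta'/3)$ on them. The total cost is $(1+O(\eta)+o(1))D/(2\eps^2)$.

By Hoeffding's inequality, the best of the $n'$ arms is underestimated by at least $(1-2\eta)\eps$ with probability at most $e^{-\Lambda}$. The probability that some $\ell$ arms are each overestimated by at least $\eta\eps$ is at most $2^{n'}e^{-\eta^5n'\Lambda}$, which is eventually at most $e^{-\Lambda}$.

Suppose neither event occurs. If the best arm is not selected, then every selected arm has at least its empirical mean, and one of them is overestimated by less than $\eta\eps$. So some selected arm is $(1-\eta)\eps$-optimal, whether or not the best arm is selected. The overall failure probability is therefore at most $2e^{-\Lambda}+\delta'/3=\delta'$. Letting $\eta\to0$ completes the proof. \qed

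\section{$r$-BAR}

We now prove Theorem~\ref{thm:regret}. Recall that $\rho=nr/k$ and $T^*=k/\rho^2$.

\subsection{Upper Bounds}

Regret never exceeds the expected number of pulls. So Proposition~\ref{prop:chz} gives both upper bounds when $\rho\le\frac12$.

For $\rho>\frac12$, run its first algorithm with target $\frac k{2n}$ with probability $2(1-\rho)$. Otherwise keep $m$ uniformly random arms, which has expected gap at most $k/n$. The overall expected gap is less than $(1-\rho)\frac kn+(2\rho-1)\frac kn=r$. The expected number of pulls is $O((1-\rho)k)$. This suffices because $k\le\min\{T^*,\sqrt{nT^*}\}$.

\subsection{Lower Bounds}

Chen, He and Zhang~\cite[Section 4.3]{CHZ25} observed that an algorithm which always plays about $T^*$ rounds cannot attain their conjectured regret. They suggested stopping earlier on easier instances. We show that this cannot work. On identical arms, any correct algorithm runs for $\Omega(T^*)$ rounds with constant probability. In that time it cannot tell identical arms from an instance on which its pulls are costly.

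\paragraph{The case $\rho\le\frac1{32}$.}
Use the instances of Section~\ref{sec:lb} with $\Delta=8\rho\le\frac14$. An $r$-BAR algorithm has $\PP_j(j\notin S)\le r/\Delta=\frac k{8n}$. Let $M=\lfloor k/(10\Delta^2)\rfloor$, so that $M\ge1$ and $M=\Theta(T^*)$. We claim that
\begin{equation}\label{eq:long}
\PP_0(T>M)>\tfrac12 .
\end{equation}
Suppose not. Apply Lemma~\ref{lem:lb}(a) to the algorithm cut off after $M$ pulls, with $\mathcal E_j=\{T\le M,\ j\notin S\}$. Here $x\ge\frac k{2n}$ and $y\le\frac k{8n}$. Fact~\ref{fact:kl} then gives the contradiction
\[
0.3k\ \ge\ 3\Delta^2M\ \ge\ n\,\fd\Big(\frac k{2n},\frac k{8n}\Big)\ \ge\ k\Big(\log2-\frac38\Big)\ >\ 0.31k .
\]
This proves \eqref{eq:long}, and with it the sample bound.

The statement \eqref{eq:long} concerns only $\HH_0$, so we are free to change the gap. Keep $M$, and now take $\Delta=\frac1{10}\min\{1,\sqrt{n/M}\}$, as in the minimax argument of~\cite{ACFS02}. Pick a round uniformly from $[M]$, and let $\mathcal E_j$ be the event that the algorithm pulls an arm other than $j$ in that round. By \eqref{eq:long}, $x\ge\frac{n-1}{2n}\ge\frac14$.

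Lemma~\ref{lem:lb}(a) for the cut-off algorithm and Fact~\ref{fact:kl} give $2n(x-y)^2\le3\Delta^2M\le0.03n$. Hence $y\ge\frac18$. The regret, averaged over $\HH_1,\dots,\HH_n$, is therefore at least
\[
\Delta My\ \ge\ \tfrac1{80}\min\big\{M,\sqrt{nM}\big\}=\Omega\big(\min\big\{T^*,\sqrt{nT^*}\big\}\big).
\]
This argument looks only at the first $M$ rounds, so it also applies to algorithms that may fail to halt.

\paragraph{The case $\rho>\frac1{32}$.}
Now $T^*=\Theta(k)$, so it suffices to prove lower bounds of order $(1-\rho)k$. Redefine $\HH_0$ to give reward $0$ on every arm, and $\HH_j$ to give reward $1$ on arm $j$ and $0$ elsewhere. With shared internal randomness, the runs on $\HH_0$ and $\HH_j$ agree until arm $j$ is pulled. Let $G$ be the number of distinct arms pulled on $\HH_0$. Then
\[
\E_0[T]\ge\E_0[G]\ge\sum_j\big(\PP_0(j\notin S)-\PP_j(j\notin S)\big)\ge k-nr=(1-\rho)k .
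\]
Consider the first pull of the $i$-th distinct arm on $\HH_0$. It also occurs on $\HH_j$, with regret $1$, for each of the $n-i$ arms $j$ not among the first $i$. So the average regret over $\HH_1,\dots,\HH_n$ is at least
\[
\frac1n\,\E_0\sum_{i\le G}(n-i)\ \ge\ \frac{n-1}{2n}\,\E_0[G]\ \ge\ \frac{(1-\rho)k}{4}.
\]
This completes the proof of Theorem~\ref{thm:regret}. \qed

\section{Conclusion and Future Work}

We determined the sample complexity of $(\eps,\delta)$-BAR up to universal constants at every confidence level. We also found its exact value near the guessing threshold, and its leading constant under the growth conditions of Theorem~\ref{thm:sharp}. For $r$-BAR with small $r$, the regret upper bound of~\cite{CHZ25} turns out to be the tight one.

The leading constant remains undetermined here in the crossover where $g/(\eps s)$ tends to a finite limit greater than one. Our asymptotic formula also does not cover bounded $n-m$ or bounded $n(1-\delta)$, where the cost of calibration may no longer be negligible. An explicit rate for the error term in Theorem~\ref{thm:sharp} would be useful as well.

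\end{document}
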